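# Necessary and sufficient conditions for the Mosco convergence of stochastic optimization problems with approximate random variables and measurability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the Mosco convergence of
$$F_n(\mathbf u)=\mathbb E[f_n(\cdot,\mathbf u)]+\delta_{\{\mathcal B_n\text{-measurable}\}}(\mathbf u)$$
to a proper functional of the same form in $L^p(U)$, for $1\le p<\infty$ and $U$ a separable reflexive Banach space. Each $f_n$ is a normal integrand with a lower bound of order $p$. Neither convexity nor any convergence of the data is assumed. We then take $U=\mathbb R^m$, an atomless probability space and $f_n=j(\boldsymbol\xi_n,\cdot)$, where $j$ is nonnegative, lower semicontinuous and convex in the decision, and $\boldsymbol\xi_n$ converges in probability. If some strategy has finite limit cost, we obtain a criterion, free of conditional expectations, for Mosco convergence along every Kudo convergent sequence of σ-fields.

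## 1 Introduction

A decision made under uncertainty can only use the available information. This is modelled by requiring it to be measurable with respect to a sub σ-field $\mathcal B$ of a probability space $(T,\mathcal F,\mu)$, and leads to the problem
$$\min_{\mathbf u\in L^p(T,\mathcal B,\mu;U)}\mathbb E[j(\boldsymbol\xi,\mathbf u)].$$
A numerical scheme replaces $\boldsymbol\xi$ by $\boldsymbol\xi_n$ and $\mathcal B$ by $\mathcal B_n$, and so minimizes
$$F_n(\mathbf u)=\mathbb E[j(\boldsymbol\xi_n,\mathbf u)]+\delta_{\{\mathcal B_n\text{-measurable}\}}(\mathbf u).$$
Together with weak compactness, Mosco convergence of $F_n$ gives convergence of the optimal values and optimality of the weak cluster points of the solutions [3].

Chancelier and the SOWG group [7, Theorem 5] gave sufficient conditions for this convergence when $U=\mathbb R^m$ and $j$ is convex in the decision. They assume Kudo convergence of $\mathcal B_n$, convergence of $\boldsymbol\xi_n$, domination conditions, and an almost sure epigraphical inequality for the conditional expectations $\mathbb E[j(\boldsymbol\xi_n,\cdot)\mid\mathcal B_n]$. The last hypothesis couples the two approximations. Sensitivity to the σ-field was studied earlier in [2], and convergence of the subspaces $L^p(\mathcal B_n)$ in [17]. Further sufficient conditions are given in [5], [4, Chapter 8] and [15]. Those of [5, 15] require a continuous expected cost.

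Without measurability constraints, almost sure convergence of convex integrands passes to the integral functionals under domination assumptions [13, 18, 8]. For nonconvex integrands, Giner [10, 11] estimates the upper and lower epi-limits separately, the latter by means of Ioffe's lower compactness property [12]. For convex integrands, $p=2$ and $U$ a Hilbert space, a converse can be drawn from Attouch's theorem [3], since resolvents then act pointwise. We know of no earlier necessary and sufficient condition for general integrands and varying σ-fields.

Theorem 1 gives such a condition, for $U$ separable and reflexive, $1\le p<\infty$, a proper limit, and normal integrands $f_n$ that each have a lower bound of order $p$. Mosco convergence holds exactly when one point of finite cost has a recovery sequence and, after normalization along that sequence:

- the σ-fields Kudo converge on the event where the limit problem leaves a choice;
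- the conditional integrands Mosco converge in probability;
- an explicit bound on the gains available on small events holds;
- the limit conditional integrand is convex outside the events that are limits of atoms of $\mathcal B_n$.

For nonnegative, lower semicontinuous convex costs, with Kudo convergent σ-fields and noises converging in probability, Corollary 1 gives the exact form of the hypotheses of [7]. For such costs and noises on $\mathbb R^m$, Theorem 2 replaces the coupling hypothesis by two conditions that do not involve the σ-fields. On an atomless space, if some strategy has finite limit cost, these conditions are also necessary for convergence along every Kudo convergent sequence.

Sections 2 and 3 fix the notation. Section 4 begins with the convergence of σ-fields. Subsections 4.1 and 4.2 treat the two epigraphical inequalities, and Subsection 4.3 proves the necessary conditions, which are the core of the paper. The theorems and examples are in Subsection 4.4.

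## 2 Definitions and notations

The probability space $(T,\mathcal F,\mu)$ is complete, and sub σ-fields are completed by the $\mu$-null sets. Unless otherwise stated, $U$ is a separable reflexive Banach space, and $1\le p<\infty$. We write $L^p(U)$ for the Bochner space, $\|\cdot\|_p$ for its norm, and $L^p(\mathcal B)$ for the subspace of $\mathcal B$-measurable elements. The symbol $\|\mathbf u\|$ denotes the random variable $t\mapsto\|\mathbf u(t)\|$.

The function $\delta_C$ is $0$ on $C$ and $+\infty$ elsewhere, and $r^\pm=\max(\pm r,0)$. Relations between events hold up to null sets, and $A_n\to A$ means $\mu(A_n\triangle A)\to0$. We abbreviate "lower semicontinuous" to lsc and "uniformly integrable" to u.i.

A *$\mathcal B$-normal integrand* is a $\mathcal B\otimes\mathbb B(U)$-measurable map $f:T\times U\to(-\infty,+\infty]$ that is lsc in its second variable. It is *$p$-minorized* if
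$$f(t,x)\ge-\alpha(t)-\beta\|x\|^p\quad\text{for some }\alpha\in L^1(\mathbb R),\ \beta\ge0 .$$
We write $f(\mathbf u)$ for $t\mapsto f(t,\mathbf u(t))$. For such an $f$, the integral $I(f)(\mathbf u)=\mathbb E f(\mathbf u)\in(-\infty,+\infty]$ is defined on $L^p(U)$.

We use three standard facts.

**(S)** Let $Y$ be Polish and $G\in\mathcal B\otimes\mathbb B(Y)$. The projection of $G$ on $T$ belongs to $\mathcal B$. On this projection, $G$ has a sequence of $\mathcal B$-measurable selections whose values are dense in every section [6, Theorems III.22, III.23]. In particular, partial infima of jointly measurable functions are measurable.

**(W)** The dual of $L^p(U)$ is $L^q(U^\star)$, with $1/p+1/q=1$, and $L^p(U)$ is reflexive if $p>1$. If $\mathbf u_n\rightharpoonup\mathbf u$, then $(\|\mathbf u_n\|)$ is u.i. [9, Chapter IV]. It follows that $1_{A_n}\mathbf u_n\rightharpoonup0$ when $\mu(A_n)\to0$. Also, if $1_{C_n}\rightharpoonup\theta$ in $L^2(\mathbb R)$ and $\mathbf u_n\to\mathbf u$ strongly, then $1_{C_n}\mathbf u_n\rightharpoonup\theta\mathbf u$.

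**(V)** If the atoms of a finite measure $\nu$ have mass at most $m\ge0$, and $0\le s\le\nu(T)$, then some set $C$ satisfies $s\le\nu(C)\le s+m$. Indeed, the atomless part takes all intermediate values, and atoms can then be added one at a time.

**Lemma 1** (Thibault [19]). *For every $p$-minorized $\mathcal F$-normal integrand $f$, there is a $p$-minorized $\mathcal B$-normal integrand $g$ such that $g(\mathbf u)=\mathbb E[f(\mathbf u)\mid\mathcal B]$ for all $\mathbf u\in L^p(\mathcal B)$.*

*Proof:* Adding $\alpha+\beta\|x\|^p$, we may assume $f\ge0$. The $k$-Lipschitz integrands
$$f^k(t,x)=\min\{k,\ \inf_y[f(t,y)+k\|x-y\|]\}$$
increase to $f$. Define $g^k(\cdot,x)=\mathbb E[f^k(\cdot,x)\mid\mathcal B]$ for $x$ in a countable dense set, and extend by Lipschitz continuity outside a null set. The identity for $f^k,g^k$ holds when $\mathbf u$ takes its values in that set, hence for all $\mathbf u$ by uniform approximation. Put $g=\sup_kg^k$ and use monotone convergence. □

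## 3 Epiconvergence

For functions $\varphi_n$ from a Banach space to $(-\infty,+\infty]$, set
$$\mathbf s\text{-ls}_e\varphi_n(y)=\sup_{\varepsilon>0}\limsup_n\inf_{\|z-y\|<\varepsilon}\varphi_n(z),\qquad
\mathbf w\text{-li}_e\varphi_n(y)=\inf_{y_n\rightharpoonup y}\liminf_n\varphi_n(y_n).$$
The first function is lsc, and equals the minimum of $\limsup\varphi_n(y_n)$ over the sequences $y_n\to y$. The sequence *Mosco converges* to $\varphi$ if
$$\mathbf s\text{-ls}_e\varphi_n\le\varphi\le\mathbf w\text{-li}_e\varphi_n .$$
Every $y$ then has a *recovery sequence*: $y_n\to y$ with $\varphi_n(y_n)\to\varphi(y)$. In finite dimension, Mosco convergence is epi-convergence. Each of the two inequalities passes to subsequences, and holds as soon as every subsequence has a further subsequence that satisfies it.

For integrands, we say that either inequality, or Mosco convergence, holds *in probability* if every subsequence has a further subsequence along which it holds on all of $U$ for almost every $t$.

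Balls of $U$ are weakly sequentially compact. Hence, if $-\infty<\varphi\le\mathbf w\text{-li}_e\varphi_n$ on $U$, then for every $R>0$,
$$\liminf_n\inf_{\|x\|\le R}\varphi_n(x)\ge\inf_{\|x\|\le R}\varphi(x),\quad\text{and the left side is not }-\infty. \tag{1}$$

## 4 Propositions

For $n\in\overline{\mathbb N}=\mathbb N\cup\{\infty\}$, let $\mathcal B_n$ be a sub σ-field and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal B_n]$. Let $f_n$ be a $p$-minorized $\mathcal F$-normal integrand, with $\alpha$ and $\beta$ allowed to depend on $n$. Let $g_n$ be its conditional expectation given $\mathcal B_n$, in the sense of Lemma 1. We study
$$F_n=I(f_n)+\delta_{L^p(\mathcal B_n)}=I(g_n)+\delta_{L^p(\mathcal B_n)} . \tag{2}$$

**Definition 1** Let $D\in\mathcal B_\infty$. The sequence $\mathcal B_n$ *Kudo converges to $\mathcal B_\infty$ on $D$* if $\mathbb E_n[1_D\phi]\to\mathbb E_\infty[1_D\phi]$ in $L^1$ for every $\phi\in L^1(\mathbb R)$. For $D=T$ this is the usual Kudo convergence [14].

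**Definition 2** A *limit weight* is a weak limit in $L^2(\mathbb R)$, along some subsequence, of indicators $1_{C_n}$ with $C_n\in\mathcal B_n$. An event $A$ with $\mu(A)>0$ is a *persistent atom* if $A_n\to A$, where $A_n$ is an atom of $\mathcal B_n$ for all large $n$.

For such an $A$ and any limit weight $\theta$, we have $\int_A\theta=\lim\mu(A_n\cap C_n)\in\{0,\mu(A)\}$. Thus
$$\theta=0\text{ a.e. on }A\quad\text{or}\quad\theta=1\text{ a.e. on }A. \tag{3}$$
In particular, two persistent atoms are equal or disjoint, so there are at most countably many. We denote their union by $P$.

For $D=T$, the following equivalence is due to Alonso and Brambila-Paz [1].

**Proposition 1** *Kudo convergence on $D$ is equivalent to the conjunction of:*

- *(K1) every $B\in\mathcal B_\infty$ with $B\subset D$ is the limit of a sequence $B_n\in\mathcal B_n$;*
- *(K2) $1_D\theta$ is $\mathcal B_\infty$-measurable for every limit weight $\theta$.*

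*It implies:*

- *(a) $\mathbb E_n\mathbf u\to\mathbf u$ in $L^p(U)$ if $\mathbf u\in L^p(\mathcal B_\infty)$ vanishes outside $D$;*
- *(b) if $\mathbf u_n\in L^p(\mathcal B_n)$ and $\mathbf u_n\rightharpoonup\mathbf u$ along a subsequence, then $1_D\mathbf u$ is $\mathcal B_\infty$-measurable;*
- *(c) a persistent atom is either disjoint from $D$, or an atom of $\mathcal B_\infty$ contained in $D$.*

*Proof:* Assume Kudo convergence on $D$. Assertion (a) holds for simple functions, and extends by density because the $\mathbb E_n$ are contractions. For (b), take $\phi$ bounded and $v\in U^\star$. The variables $\mathbb E_n[1_D\phi]$ are uniformly bounded and converge in probability, so (W) gives
$$\mathbb E[1_D\phi\langle v,\mathbf u\rangle]=\lim\mathbb E\big[\mathbb E_n[1_D\phi]\langle v,\mathbf u_n\rangle\big]=\mathbb E\big[\mathbb E_\infty[1_D\phi]\langle v,\mathbf u\rangle\big].$$
Hence $1_D\langle v,\mathbf u\rangle$ equals its conditional expectation given $\mathcal B_\infty$, and (b) follows. Property (K2) is the scalar case of (b). For (K1), take $B_n=\{\mathbb E_n1_B>1/2\}$.

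Conversely, assume (K1) and (K2). Let $\phi\in L^1$ vanish outside $D$. Since $\|\mathbb E_n1_B-1_B\|_1\le2\mu(B\triangle B_n)$, (K1) and density give $\mathbb E_n\mathbb E_\infty\phi\to\mathbb E_\infty\phi$. Put $\psi=\phi-\mathbb E_\infty\phi$ and $C_n=\{\mathbb E_n\psi>0\}$. Along any subsequence where $1_{C_n}\rightharpoonup\theta$, (K2) gives
$$\|\mathbb E_n\psi\|_1=2\mathbb E[1_{C_n}\psi]\to2\mathbb E[1_D\theta\psi]=0 .$$
This proves Kudo convergence on $D$.

Finally, by (K1) and (3), a persistent atom $A$ is contained in or disjoint from each $B\in\mathcal B_\infty$ with $B\subset D$. If $A\subset D$, then $A\in\mathcal B_\infty$ by (K2) with $\theta=1_A$. This proves (c). □

### 4.1 Inequality for the s-epigraphical upper limit

**Proposition 2** *For $n\in\overline{\mathbb N}$, let $\gamma_n$ be a $p$-minorized $\mathcal B_n$-normal integrand and $\Gamma_n=I(\gamma_n)+\delta_{L^p(\mathcal B_n)}$. Assume that:*

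- *$\mathcal B_n$ Kudo converges to $\mathcal B_\infty$ on $D$;*
- *$\mathbf s\text{-ls}_e\gamma_n\le\gamma_\infty$ in probability;*
- *there are $\mathbf b_n\in L^p(\mathcal B_n)$ such that $(\|\mathbf b_n\|^p)$ and $(\gamma_n(\mathbf b_n)^+)$ are u.i.*

*Then $\mathbf s\text{-ls}_e\Gamma_n(\mathbf u)\le\Gamma_\infty(\mathbf u)$ whenever $\mathbf u$ and $\gamma_\infty(\mathbf u)$ vanish outside $D$.*

*Proof:* We may assume that $\Gamma_\infty(\mathbf u)<\infty$ and that the inequality between integrands holds almost surely. Put $r=\gamma_\infty(\mathbf u)$. We have $\mathbb E_n\mathbf u\to\mathbf u$ in $L^p$ and $\mathbb E_nr\to r$ in $L^1$.

Fix $\varepsilon>0$. Let $A_n\in\mathcal B_n$ be the set of $t$ for which some $x$ satisfies
$$\|x-\mathbb E_n\mathbf u(t)\|<\varepsilon,\qquad\gamma_n(t,x)<\mathbb E_nr(t)+\varepsilon .$$
For almost every $t$ and all large $n$, there is an $x$ within $\varepsilon/2$ of $\mathbf u(t)$ with $\gamma_n(t,x)<r(t)+\varepsilon/2$. Therefore $\mu(A_n)\to1$.

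Let $\mathbf u_n$ be a $\mathcal B_n$-measurable selection of such points on $A_n$, and $\mathbf u_n=\mathbf b_n$ elsewhere. Uniform integrability gives $\limsup\|\mathbf u_n-\mathbf u\|_p\le\varepsilon$ and $\limsup\Gamma_n(\mathbf u_n)\le\mathbb Er+\varepsilon$. Let $\varepsilon\to0$. □

### 4.2 Inequality for the w-epigraphical lower limit

When $P$ is empty, the next statement is a known lower closure theorem; see [12] and [11, Theorem 6.3].

**Proposition 3** *For $n\in\overline{\mathbb N}$, let $\gamma_n$ be a $p$-minorized $\mathcal F$-normal integrand. Assume that $\gamma_\infty\le\mathbf w\text{-li}_e\gamma_n$ in probability, and that $\gamma_\infty(t,\cdot)$ is convex for a.e. $t\notin P$. If $\mathbf u_n\in L^p(\mathcal B_n)$, $\mathbf u_n\rightharpoonup\mathbf u$ and $(\gamma_n(\mathbf u_n)^-)$ is u.i., then*
$$I(\gamma_\infty)(\mathbf u)\le\liminf I(\gamma_n)(\mathbf u_n).$$

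*Proof:* Persistent atoms remain persistent along subsequences. We may therefore assume that the inequality between integrands holds almost surely.

Fix $k$ and put $r=\min(\gamma_\infty(\mathbf u),k)-1/k\in L^1$. For a.e. $t\notin P$, convexity and lower semicontinuity provide $\mathbf v(t)\in U^\star$ with
$$\gamma_\infty(t,x)\ge r(t)+\langle\mathbf v(t),x-\mathbf u(t)\rangle\quad\text{for all }x .$$
It suffices to test this inequality on a dense sequence of measurable selections of the epigraph. So $\mathbf v$ can be chosen measurable by (S). Put $\mathbf v=0$ on $P$. We claim that
$$e_n=\big(\gamma_n(\mathbf u_n)-r-\langle\mathbf v,\mathbf u_n-\mathbf u\rangle\big)^-\to0\quad\text{in probability}.$$

Outside $P$, (1) gives $e_n1_{\{\|\mathbf u_n\|\le R\}}\to0$ almost surely for each $R$, and $\sup_n\mu(\|\mathbf u_n\|>R)\to0$ as $R\to\infty$.

Now let $A=\lim A_n$ be a persistent atom, and let $x_n$ be the value of $\mathbf u_n$ on $A_n$. By (W), $1_{A_n}x_n\rightharpoonup1_A\mathbf u$. Integrating, we see that $x_n$ converges weakly to some $x$, and then $\mathbf u=x$ on $A$. Hence $\liminf\gamma_n(t,x_n)\ge\gamma_\infty(t,x)>r(t)$ a.e. on $A$. Since $\mu(A\setminus A_n)\to0$, the claim holds on $A$, and therefore on $T$.

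On $G=\{\|\mathbf v\|\le M\}$ the sequence $(e_n)$ is u.i., so it tends to $0$ in $L^1$. Weak convergence of $\mathbf u_n$ then gives
$$\liminf I(\gamma_n)(\mathbf u_n)\ge\int_Gr-\sup_n\int_{T\setminus G}\gamma_n(\mathbf u_n)^- .$$
Let $M\to\infty$ and then $k\to\infty$. □

We next look for the condition that controls the negative parts. Call $(h_n)_{n\in\overline{\mathbb N}}$ *normalized* if each $h_n$ is a $p$-minorized $\mathcal B_n$-normal integrand with $h_n(t,0)=0$. In that case put $H_n=I(h_n)+\delta_{L^p(\mathcal B_n)}$.

Let $m_n(t)$ be the mass of the atom of $\mathcal B_n$ containing $t$, with $m_n=0$ on the atomless part. For $\lambda>0$, define
$$\rho_n^\lambda(t)=\sup\{-h_n(t,x)-\lambda\|x\|^p:\ \lambda m_n(t)\|x\|^p\le1\}\in[0,+\infty],$$
$$\kappa(\lambda)=\inf_{\delta>0}\limsup_n\sup\Big\{\int_A\rho_n^\lambda:\ A\in\mathcal B_n,\ \mu(A)\le\delta\Big\}.$$
The *tail condition* is
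$$\kappa(\lambda)=0\text{ for all }\lambda>0\ \text{ if }p>1,\qquad\inf_{\lambda>0}\kappa(\lambda)=0\ \text{ if }p=1. \tag{T}$$

**Proposition 4** *For a normalized sequence, (T) is equivalent to the following property: along any subsequence, if $\mathbf w_n\rightharpoonup0$ and $\mu(\mathbf w_n\ne0)\to0$, then $\liminf H_n(\mathbf w_n)\ge0$.*

*Proof:* Let $\mathbf w\in L^p(\mathcal B_n)$ with $\lambda\|\mathbf w\|_p^p\le1$. Then $\lambda m_n\|\mathbf w\|^p\le1$ a.e., so
$$-H_n(\mathbf w)\le\lambda\|\mathbf w\|_p^p+\int_{\{\mathbf w\ne0\}}\rho_n^\lambda .$$
Assume (T). If $p>1$, the $\mathbf w_n$ are bounded, and we apply this inequality with $\lambda$ arbitrarily small. If $p=1$, then $\|\mathbf w_n\|_1\to0$ by (W), so $\limsup(-H_n(\mathbf w_n))\le\kappa(\lambda)$ for every $\lambda$. The property follows in both cases.

Conversely, suppose $\kappa(\lambda)>\eta$ with $0<\eta\le1$, and let $\delta>0$. For infinitely many $n$ there is $A\in\mathcal B_n$ with $\mu(A)\le\delta$ and $\int_A\rho_n^\lambda>\eta$. By (S) and truncation, there is a bounded $\mathcal B_n$-measurable $\mathbf w$, vanishing outside $A$, such that
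$$\lambda m_n\|\mathbf w\|^p\le1,\qquad\phi:=-h_n(\mathbf w)-\lambda\|\mathbf w\|^p\ge0,\qquad\mathbb E\phi>\eta .$$
In particular $H_n(\mathbf w)\le-\eta$.

The measure $\nu=\lambda\|\mathbf w\|^p\mu$ on $\mathcal B_n$ has atoms of mass at most $1$. If $\nu(T)>2$, use (V) to find $C\in\mathcal B_n$ with $1\le\nu(C)\le2$, and replace $\mathbf w$ by $1_C\mathbf w$. Its cost is at most $-\nu(C)\le-1$. In all cases we obtain
$$\mu(\mathbf w\ne0)\le\delta,\qquad\|\mathbf w\|_p^p\le2/\lambda,\qquad H_n(\mathbf w)\le-\eta .$$
If (T) fails, apply this with $\delta=1/k$, keeping $\lambda$ fixed if $p>1$ and taking $\lambda=k$ if $p=1$. The resulting sequence is weakly null and violates the property. □

### 4.3 Necessary conditions

In this subsection $(h_n)$ is normalized and **$H_n$ Mosco converges to $H_\infty$**. Put
$$D=\{t:\operatorname{dom}h_\infty(t,\cdot)\ne\{0\}\}\in\mathcal B_\infty .$$
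If $\mathbf u\in\operatorname{dom}H_\infty$, then $\mathbf u$ and $h_\infty(\mathbf u)$ vanish outside $D$.

Let $\mathbf u,\mathbf w\in\operatorname{dom}H_\infty$ have recovery sequences $\mathbf u_n,\mathbf w_n$. Let $C_n\in\mathcal B_n$ with $1_{C_n}\rightharpoonup\theta$ along a subsequence. The strategy equal to $\mathbf u_n$ on $C_n$ and to $\mathbf w_n$ elsewhere converges weakly to $\mathbf w+\theta(\mathbf u-\mathbf w)$. Along this subsequence, the lower inequality therefore gives
$$\liminf\int_{C_n}\big(h_n(\mathbf u_n)-h_n(\mathbf w_n)\big)\ge H_\infty(\mathbf w+\theta(\mathbf u-\mathbf w))-H_\infty(\mathbf w). \tag{4}$$
Exchanging $\mathbf u$ and $\mathbf w$ and adding, we get
$$H_\infty(\mathbf w+\theta(\mathbf u-\mathbf w))+H_\infty(\mathbf u+\theta(\mathbf w-\mathbf u))\le H_\infty(\mathbf u)+H_\infty(\mathbf w). \tag{5}$$

**Proposition 5** *The sequence $\mathcal B_n$ Kudo converges to $\mathcal B_\infty$ on $D$, and $h_\infty(t,\cdot)$ is convex for a.e. $t\notin P\cap D$.*

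*Proof:* By (S), choose a $\mathcal B_\infty$-measurable $\mathbf d$ with $\mathbf d\ne0$ and $h_\infty(\mathbf d)<\infty$ on $D$. The sets
$$D_M=D\cap\{1/M\le\|\mathbf d\|\le M,\ |h_\infty(\mathbf d)|\le M\}$$
increase to $D$. Let $B\in\mathcal B_\infty$ with $B\subset D_M$, and let $\mathbf u_n$ be a recovery sequence for $1_B\mathbf d$. Then $\{\|\mathbf u_n\|>1/(2M)\}\to B$. Letting $M$ grow gives (K1). Next, (5) with $\mathbf u=1_{D_M}\mathbf d$ and $\mathbf w=0$ shows that $\theta1_{D_M}\mathbf d$ has finite cost, so it is $\mathcal B_\infty$-measurable. This gives (K2).

We turn to convexity. Suppose that some limit weight equals a constant $\tau\in(0,1)$ on a set $B\in\mathcal B_\infty$. Then, for a.e. $t\in B$ and all $x,y$,
$$h_\infty(t,y+\tau(x-y))+h_\infty(t,x+\tau(y-x))\le h_\infty(t,x)+h_\infty(t,y).$$
Otherwise, select a violating pair $(\mathbf u,\mathbf w)$ by (S). Restrict it to a non-null set on which $\mathbf u,\mathbf w$ and their costs are bounded, and extend it by zero. This contradicts (5).

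As in [16], we iterate the map $(x,y)\mapsto(y+\tau(x-y),\,x+\tau(y-x))$. It preserves the midpoint and multiplies the difference by $2\tau-1$. Lower semicontinuity gives midpoint convexity, and hence convexity, of $h_\infty(t,\cdot)$ on $B$.

It remains to find such weights. Split $D$ into an atomless part and atoms of $\mathcal B_\infty$.

If $B$ is the atomless part, a Rademacher sequence gives subsets $C^k\in\mathcal B_\infty$ of $B$ with $1_{C^k}\rightharpoonup\frac121_B$. By (K1), $\frac121_B$ is a limit weight.

Let $B\subset D$ be an atom of $\mathcal B_\infty$ that is not persistent, and take $B_n\in\mathcal B_n$ with $B_n\to B$. The largest mass of an atom of $\mathcal B_n$ inside $B_n$ (zero if there is none) does not tend to $\mu(B)$. Along a subsequence it is therefore at most $\mu(B)-2\eta$, for some $\eta>0$. By (V), there are subsets $C_n\in\mathcal B_n$ of $B_n$ with $\eta\le\mu(C_n)\le\mu(B)-\eta$. A corresponding limit weight vanishes outside $B$ and is constant on $B$ by (K2). This constant lies in $(0,1)$.

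Finally, $h_\infty(t,\cdot)=\delta_{\{0\}}$ outside $D$, and this function is convex. □

The next proposition is the main step: convergence of the expected costs forces convergence of the costs themselves. Its proof sums (4) along a segment. This is the idea by which a convex function is recovered from its slopes, as in Attouch's theorem [3].

**Proposition 6** *If $\mathbf u_n$ is a recovery sequence for $\mathbf u\in\operatorname{dom}H_\infty$, then $h_n(\mathbf u_n)\to h_\infty(\mathbf u)$ in $L^1(\mathbb R)$.*

*Proof:* Let $C_n\in\mathcal B_n$ with $1_{C_n}\rightharpoonup\theta$ along a subsequence. We first show that, along it,
$$\liminf\int_{C_n}h_n(\mathbf u_n)\ge\mathbb E[\theta h_\infty(\mathbf u)]. \tag{6}$$
Fix $N$. Put $\mathbf u^0=0$ and
$$\mathbf u^k=1_P\mathbf u+\tfrac kN1_{T\setminus P}\mathbf u\qquad(1\le k\le N).$$
These functions are $\mathcal B_\infty$-measurable by Proposition 1(c). They belong to $\operatorname{dom}H_\infty$ by Proposition 5. Choose recovery sequences with $\mathbf u_n^0=0$ and $\mathbf u_n^N=\mathbf u_n$.

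Apply (4) to each pair $(\mathbf u^{k+1},\mathbf u^k)$ and add. The integrals on the left telescope. On $P$ only the term $k=0$ contributes to the right side, and $h_\infty(\theta\mathbf u)=\theta h_\infty(\mathbf u)$ there by (3). With $\psi_t(s)=h_\infty(t,s\mathbf u(t))$, we obtain
$$\liminf\int_{C_n}h_n(\mathbf u_n)\ge\int_P\theta h_\infty(\mathbf u)+\int_{T\setminus P}S_N,$$
where
$$S_N(t)=\sum_{k=0}^{N-1}\Big[\psi_t\Big(\frac{k+\theta(t)}N\Big)-\psi_t\Big(\frac kN\Big)\Big].$$

For a.e. $t\notin P$, the function $\psi_t$ is finite, convex and lsc on $[0,1]$, hence absolutely continuous. Thus $S_N(t)$ is the integral of $\psi_t'$ over $\bigcup_k[k/N,(k+\theta(t))/N]$. The indicators of these sets converge weak* to the constant $\theta(t)$. Therefore $S_N(t)\to\theta(t)\psi_t(1)$. Moreover,
$$|S_N(t)|\le\int_0^1|\psi_t'|=\psi_t(1)-2\min_{[0,1]}\psi_t,$$
which is integrable in $t$ because $h_\infty$ is $p$-minorized. Dominated convergence proves (6).

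By Proposition 5, $r_n=\mathbb E_nh_\infty(\mathbf u)$ tends to $h_\infty(\mathbf u)$ in $L^1$. Take $C_n=\{h_n(\mathbf u_n)<r_n\}\in\mathcal B_n$. Every subsequence has a further subsequence along which $1_{C_n}$ converges weakly. So (6) gives $\mathbb E(h_n(\mathbf u_n)-r_n)^-\to0$. Since also $\mathbb E[h_n(\mathbf u_n)-r_n]\to0$, the result follows. □

**Proposition 7** *The integrands $h_n$ Mosco converge to $h_\infty$ in probability.*

*Proof:* We use countably many convergences in probability, which can all be made almost sure along a further subsequence of any given subsequence.

*Upper inequality.* Let $(\mathbf x_i,s_i)$ be $\mathcal B_\infty$-measurable selections that are dense in the epigraph of $h_\infty(t,\cdot)$. The truncations $\mathbf x_i1_{\{\|\mathbf x_i\|+|s_i|\le M\}}$, for $i,M\in\mathbb N$, belong to $\operatorname{dom}H_\infty$. Apply Proposition 6 to a recovery sequence for each of them. Along a subsequence we get, almost surely,
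$$\mathbf s\text{-ls}_eh_n(t,\mathbf x_i(t))\le s_i(t)\quad\text{for all }i .$$
The upper epi-limit is lsc, so it is at most $h_\infty(t,\cdot)$.

*Lower inequality outside $P\cap D$.* Fix $v\in U^\star$ and $R\in\mathbb N$. The functions
$$\sigma_n(t)=\inf_{\|x\|\le R}\big(h_n(t,x)-\langle v,x\rangle\big),\qquad n\in\overline{\mathbb N},$$
are integrable and $\mathcal B_n$-measurable. We claim that $(\sigma_n-\sigma_\infty)^-\to0$ in probability.

Let $\varepsilon,\eta>0$. Select $\mathbf u\in L^p(\mathcal B_\infty)$ with $\|\mathbf u\|\le R$ and
$$y:=h_\infty(\mathbf u)-\langle v,\mathbf u\rangle\le\sigma_\infty+\varepsilon .$$
Let $\mathbf u_n$ be a recovery sequence for $\mathbf u$. By Proposition 6, $y_n=h_n(\mathbf u_n)-\langle v,\mathbf u_n\rangle$ tends to $y$ in $L^1$.

On $C_n=\{\sigma_n<y_n-\eta\}$, select a $\mathcal B_n$-measurable $\mathbf w_n$ with
$$\|\mathbf w_n\|\le R,\qquad h_n(\mathbf w_n)-\langle v,\mathbf w_n\rangle<y_n-\eta .$$
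Put $\mathbf w_n=\mathbf u_n$ elsewhere. Up to a strongly null sequence, $\mathbf w_n$ equals $1_{C_n}\mathbf w_n+1_{T\setminus C_n}\mathbf u$, which is bounded by $R$. By reflexivity of $L^{p+1}(U)$, every subsequence of $(\mathbf w_n)$ has a further subsequence converging weakly to some $\mathbf w$ with $\|\mathbf w\|\le R$.

Choose such a subsequence along which $\mu(C_n)$ tends to its upper limit. The lower inequality for $H_n$ gives
$$\mathbb E\sigma_\infty\le H_\infty(\mathbf w)-\mathbb E\langle v,\mathbf w\rangle\le\mathbb Ey-\eta\limsup\mu(C_n).$$
Thus $\limsup\mu(C_n)\le\varepsilon/\eta$. Since $y\ge\sigma_\infty$,
$$\{\sigma_n<\sigma_\infty-2\eta\}\subset C_n\cup\{|y_n-y|>\eta\}.$$
Letting $\varepsilon\to0$ proves the claim.

Pass to a subsequence along which the claim holds almost surely for all $R\in\mathbb N$ and all $v$ in a countable dense subset of $U^\star$. If $x_n\rightharpoonup x$ and $\|x_n\|\le R$, then for these $v$,
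$$\liminf h_n(t,x_n)\ge\langle v,x\rangle+\inf_{\|z\|\le R}\big(h_\infty(t,z)-\langle v,z\rangle\big).$$
The right side is continuous in $v$. Its supremum is the biconjugate of $h_\infty(t,\cdot)+\delta_{\{\|\cdot\|\le R\}}$ at $x$. By Proposition 5, this equals $h_\infty(t,x)$ for a.e. $t\notin P\cap D$.

*Lower inequality on $P\cap D$.* Let $A=\lim A_n$ be a persistent atom in $D$. It is an atom of $\mathcal B_\infty$ by Proposition 1(c). A normal integrand is a.e. independent of $t$ on an atom, since it is determined by its infima over the sets of a countable base of $U$. Write $\varphi_n$ for $h_n(t,\cdot)$ on $A_n$, and $\varphi$ for $h_\infty(t,\cdot)$ on $A$.

If $x_n\rightharpoonup x$, then $1_{A_n}x_n\rightharpoonup1_Ax$, so
$$\mu(A)\varphi(x)\le\liminf\mu(A_n)\varphi_n(x_n).$$
Hence $\varphi\le\mathbf w\text{-li}_e\varphi_n$. Along a subsequence with $\sum\mu(A_n\triangle A)<\infty$, almost every $t\in A$ eventually lies in $A_n$. A diagonal extraction handles all the persistent atoms. □

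### 4.4 Mosco convergence

We return to (2). A *reference sequence* is a strongly convergent sequence $\mathbf a_n\to\mathbf a_\infty$ such that $F_n(\mathbf a_n)\to F_\infty(\mathbf a_\infty)<\infty$. After discarding finitely many indices and modifying on null sets, it defines the normalized integrands
$$h_n(t,x)=g_n(t,\mathbf a_n(t)+x)-g_n(t,\mathbf a_n(t)),\qquad n\in\overline{\mathbb N}.$$
Let $D$ be the set of $t$ for which $\operatorname{dom}g_\infty(t,\cdot)$ has more than one point. This agrees with the definition in Subsection 4.3.

**Theorem 1** *Let $U$ be a separable reflexive Banach space and $1\le p<\infty$. For $n\in\overline{\mathbb N}$, let $\mathcal B_n$ be any sub σ-field and $f_n$ any $p$-minorized normal integrand. Suppose that $F_\infty\not\equiv+\infty$. Then $F_n$ Mosco converges to $F_\infty$ in $L^p(U)$ if and only if there is a reference sequence for which the following hold:*

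- *(K) $\mathcal B_n$ Kudo converges to $\mathcal B_\infty$ on $D$;*
- *(E) $h_n$ Mosco converges to $h_\infty$ in probability;*
- *(T) $(h_n)$ satisfies the tail condition;*
- *(C) $g_\infty(t,\cdot)$ is convex for almost every $t$ outside the persistent atoms.*

*In that case the four conditions hold for every reference sequence.*

*Proof:* Mosco convergence provides a reference sequence. For any reference sequence we have $H_n(\mathbf u)=F_n(\mathbf a_n+\mathbf u)-F_n(\mathbf a_n)$. So $F_n$ Mosco converges to $F_\infty$ if and only if $H_n$ Mosco converges to $H_\infty$. Necessity then follows from Propositions 4, 5 and 7.

Assume the four conditions. Proposition 2 with $\mathbf b_n=0$ gives $\mathbf s\text{-ls}_eH_n\le H_\infty$.

For the lower inequality, let $\mathbf u_n\rightharpoonup\mathbf u$. Passing to a subsequence, we may assume that $H_n(\mathbf u_n)$ is bounded above and tends to the original lower limit, and that (E) holds almost surely.

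We show that the integrable functions $h_n(\mathbf u_n)^-$ are u.i. If not, there are $\eta>0$ and $n_1<n_2<\dots$ such that
$$H_{n_k}(1_{A_k}\mathbf u_{n_k})\le-\eta,\qquad A_k=\{h_{n_k}(\mathbf u_{n_k})<-k\}\in\mathcal B_{n_k}.$$
For every $R>0$,
$$\mu(A_k)\le\frac1R\sup_n\|\mathbf u_n\|_1+\mu\Big(\inf_{\|x\|\le R}h_{n_k}(\cdot,x)<-k\Big),$$
and the last term tends to $0$ by (1). Hence $\mu(A_k)\to0$, and $1_{A_k}\mathbf u_{n_k}\rightharpoonup0$ by (W). This contradicts Proposition 4.

Proposition 3 now gives $I(h_\infty)(\mathbf u)\le\liminf H_n(\mathbf u_n)<\infty$. In particular $\mathbf u=0$ outside $D$. By Proposition 1(b), $\mathbf u$ is $\mathcal B_\infty$-measurable, so $H_\infty(\mathbf u)=I(h_\infty)(\mathbf u)$. □

We now specialize to costs of the form $j(\boldsymbol\xi_n,\cdot)$, under the following hypothesis.

**(J)** The space $\Xi$ is separable metric, and $j:\Xi\times U\to[0,+\infty]$ is convex in its second variable. It satisfies $j(\xi,x)\le\liminf j(\xi_k,x_k)$ whenever $\xi_k\to\xi$ and $x_k\rightharpoonup x$. The random variables $\boldsymbol\xi_n$ converge to $\boldsymbol\xi_\infty$ in probability, and $f_n(t,x)=j(\boldsymbol\xi_n(t),x)$.

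Under (J) and Kudo convergence, Propositions 3 and 1(b) give
$$F_\infty\le\mathbf w\text{-li}_eF_n. \tag{7}$$
Also under (J), if $\mathbf u_n\to\mathbf u$ and $I(f_n)(\mathbf u_n)\to I(f_\infty)(\mathbf u)<\infty$, then
$$f_n(\mathbf u_n)\to f_\infty(\mathbf u)\quad\text{in }L^1. \tag{8}$$
Indeed, $(f_\infty(\mathbf u)-f_n(\mathbf u_n))^+$ is dominated and tends to $0$ in probability.

**Corollary 1** *Assume (J), Kudo convergence of $\mathcal B_n$ to $\mathcal B_\infty$, and $F_\infty\not\equiv+\infty$. Then $F_n$ Mosco converges to $F_\infty$ if and only if:*

- *(i) $\mathbf s\text{-ls}_eg_n\le g_\infty$ in probability;*
- *(ii) for large $n$ there are $\mathbf b_n\in L^p(\mathcal B_n)$ such that $(\|\mathbf b_n\|^p)$ and $(j(\boldsymbol\xi_n,\mathbf b_n))$ are u.i.*

*Proof:* Under (ii), the variables $g_n(\mathbf b_n)=\mathbb E_nf_n(\mathbf b_n)$ are u.i. Sufficiency follows from (7) and Proposition 2.

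Conversely, take a reference sequence. By (8), it satisfies (ii), and $g_n(\mathbf a_n)=\mathbb E_nf_n(\mathbf a_n)\to g_\infty(\mathbf a_\infty)$ in $L^1$. Condition (E) then gives (i). □

*Remark 1* The almost sure form of (i), assumed in [7, Proposition 9], is not necessary. On $T=(0,1)$, take $\mathcal B_n=\mathcal B_\infty=\mathcal F$ and $j(\xi,x)=(x-\xi)^2$. Let $\boldsymbol\xi_n$ be indicators that tend to $0$ in probability but at no point. Corollary 1 applies, although $\mathbf s\text{-ls}_eg_n(t,0)=1>g_\infty(t,0)$ almost everywhere.

*Remark 2* The measurability of $\mathbf b_n$ cannot be omitted, and hypothesis (iv) of [7, Proposition 9] should be read as including it. On $T=(0,1)$, let $\mathcal B_n$ be generated by $(0,1/n)$ and let $\mathcal B_\infty$ be trivial. Let $\boldsymbol\xi_n=\pm n$ on the two halves of $(0,1/n)$ and $0$ elsewhere, and $j(\xi,x)=\big||\xi|x-\xi\big|$. Then $j(\boldsymbol\xi_n,\operatorname{sign}\boldsymbol\xi_n)=0$, and $g_n(t,\cdot)=0$ for $t>1/n$. However, $F_n\ge1$ and $F_\infty(0)=0$.

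Conditions (i) and (ii) still involve both approximations. The next theorem says when the σ-fields can be chosen independently of the noise. Let $J_n(x)=\mathbb E\,j(\boldsymbol\xi_n,x)$ be the cost of the constant decision $x$.

**Theorem 2** *Assume (J), $U=\mathbb R^m$, and $I(f_\infty)\not\equiv+\infty$ on $L^p(U)$. Suppose that:*

- *(a) $J_n$ epi-converges to $J_\infty$ on $\mathbb R^m$;*
- *(b) $\operatorname{dom}j(\boldsymbol\xi_\infty(t),\cdot)\subset\operatorname{cl}\operatorname{dom}J_\infty$ for almost every $t$.*

*Then $F_n$ Mosco converges to $F_\infty$ for every Kudo convergent sequence $\mathcal B_n\to\mathcal B_\infty$. Conversely, if $\mu$ is atomless and Mosco convergence holds for every Kudo convergent sequence generated by finite partitions, then (a) and (b) hold.*

*Proof:* *Sufficiency.* By (7), only the upper inequality is needed.

First let $\mathbf u=\sum_i1_{B^i}x^i$, where $(B^i)$ is a finite $\mathcal B_\infty$-measurable partition and $x^i\in\operatorname{dom}J_\infty$. By (K1), there are $\mathcal B_n$-measurable partitions with $B_n^i\to B^i$. By (a), there are $x_n^i\to x^i$ with $J_n(x_n^i)\to J_\infty(x^i)$. By (8), $\sum_i1_{B_n^i}x_n^i$ is a recovery sequence for $\mathbf u$.

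The upper epi-limit is lsc. It therefore suffices to approximate any $\mathbf u\in\operatorname{dom}F_\infty$ in $L^p$ by such simple functions, with costs whose upper limit is at most $F_\infty(\mathbf u)$. By (b), $\mathbf u$ takes its values in $\operatorname{cl}\operatorname{dom}J_\infty$. Choose $x_0$ in the relative interior of the convex set $\operatorname{dom}J_\infty$. Put
$$\mathbf u^k=(1-1/k)\mathbf u+x_0/k\ \text{ on }\{\|\mathbf u\|\le k\},\qquad\mathbf u^k=x_0\ \text{ elsewhere}.$$
Then $\mathbf u^k\to\mathbf u$, and $\limsup F_\infty(\mathbf u^k)\le F_\infty(\mathbf u)$ by convexity.

The values of $\mathbf u^k$ lie in a compact subset $K$ of the relative interior of $\operatorname{dom}J_\infty$. Cover $K$ by the relative interiors of finitely many simplices, with vertices $y_l\in\operatorname{dom}J_\infty$ and with the same affine hull as $\operatorname{dom}J_\infty$. Almost surely, $j(\boldsymbol\xi_\infty,\cdot)$ is continuous on $K$ and bounded there by $\sum_lj(\boldsymbol\xi_\infty,y_l)\in L^1$. Approximate $\mathbf u^k$ uniformly by $K$-valued simple $\mathcal B_\infty$-measurable functions. Their costs converge by dominated convergence.

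*Necessity.* Taking all the σ-fields trivial gives (a). Suppose that (b) fails. There is then a closed ball $K$, disjoint from $\operatorname{dom}J_\infty$, whose interior meets $\operatorname{dom}j(\boldsymbol\xi_\infty(t),\cdot)$ with positive probability. Select such points, truncate, and use a strategy of finite cost elsewhere. This gives $\mathbf u\in L^p(U)$ with
$$I(f_\infty)(\mathbf u)<\infty,\qquad\mu(\mathbf u\in\operatorname{int}K)>0 .$$
Let $\mathcal B_\infty=\sigma(\mathbf u)$, generated by increasing finite partitions $\pi_k$.

Fix $k$, and let $B^1,\dots,B^N$ be the cells of $\pi_k$. For each $x\in K$ we have $J_\infty(x)=+\infty$. By monotone convergence, there is $l$ such that
$$\phi_x=\min\Big\{l,\inf_{\|y-x\|<1/l}j(\boldsymbol\xi_\infty,y)\Big\}\quad\text{satisfies}\quad\mathbb E\phi_x>k^2N .$$
Finitely many of the corresponding balls cover $K$. By Lyapunov's convexity theorem [9, Chapter IX], $T$ splits into $kN$ sets of equal measure, each carrying the fraction $1/(kN)$ of the integral of each of these finitely many $\phi_x$.

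Keep $N$ of these sets, $A^1,\dots,A^N$. Then $\int_{A^i}j(\boldsymbol\xi_\infty,y)>k$ for all $y\in K$. By Fatou's lemma and compactness of $K$, there is $n_k$ such that
$$\int_{A^i}j(\boldsymbol\xi_n,y)>k\qquad\text{for all }y\in K,\ i\le N,\ n\ge n_k. \tag{9}$$

Put $A=\bigcup_iA^i$, so that $\mu(A)=1/k$. Let $\pi_k'$ be the partition with cells $(B^i\setminus A)\cup A^i$. For $0\le\phi\le1$, the means of $\phi$ over a cell $C$ and over $C\setminus A$ differ by at most $\mu(C\cap A)/\mu(C)$. The two partitions agree outside $A$, so
$$\big\|\mathbb E[\phi\mid\pi_k']-\mathbb E[\phi\mid\pi_k]\big\|_1\le3/k .$$

Take $(n_k)$ increasing and set $\mathcal B_n=\sigma(\pi_k')$ for $n_k\le n<n_{k+1}$. By martingale convergence and the last estimate, $\mathcal B_n$ Kudo converges to $\mathcal B_\infty$. By (9), a sequence with bounded costs $F_n$ eventually takes no value in $K$. It cannot converge to $\mathbf u$, so $\mathbf u$ has no recovery sequence. □

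We close with three examples.

*Example 1* For the quadratic cost $j(\xi,x)=(x-\xi)^2$ of [7, §4.4], conditions (a) and (b) hold as soon as $\boldsymbol\xi_n\to\boldsymbol\xi_\infty$ in $L^2$.

Now take $j(\xi,x)=e^{-\langle\xi,x\rangle}$. Let $\boldsymbol\xi_\infty$ be integrable, and let $\boldsymbol\xi_n$ be conditional expectations of $\boldsymbol\xi_\infty$ that converge to it in probability. Jensen's inequality and Fatou's lemma give (a). Condition (b) means that $\boldsymbol\xi_\infty$ has all its exponential moments. On an atomless space, every Kudo convergent discretization of the information therefore yields Mosco convergence for Gaussian noise, while some fail for Laplace or lognormal noise. For nondegenerate Gaussian noise, $I(f_\infty)$ is unbounded on every ball of $L^p$, so results that require a continuous expected cost do not apply.

*Example 2* None of the four conditions of Theorem 1 follows from the others. Let $T=(0,1)$, $U=\mathbb R$ and $\mathbf a_n=0$, and let $r_n$ be the Rademacher functions.

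- If $\mathcal B_n=\mathcal F$, $\mathcal B_\infty$ is trivial and $f_n=f_\infty=x^2$, only (K) fails.
- If $\mathcal B_n=\mathcal B_\infty=\mathcal F$, $f_n=r_nx$ and $f_\infty=0$, only (E) fails.
- If $\mathcal B_n=\mathcal B_\infty=\mathcal F$, $f_n=-1_{(0,1/n)}|x|^p$ and $f_\infty=0$, then $\kappa(\lambda)=0$ exactly for $\lambda\ge1$. Mosco convergence holds for $p=1$, and only (T) fails for $p>1$.
- If $\mathcal B_n=\sigma(r_n)$, $\mathcal B_\infty$ is trivial and $f_n=f_\infty=x^4-2x^2$, only (C) fails. Here $r_n\rightharpoonup0$ and $F_n(r_n)=-1<F_\infty(0)$.

In the last case $T$ is an atom of $\mathcal B_\infty$, but it is not persistent. With trivial $\mathcal B_n$, which have the same Kudo limit, the same nonconvex cost gives Mosco convergence.

*Example 3* Reflexivity cannot simply be dropped. On $T=(0,1)$, take $\mathcal B_n=\mathcal B_\infty=\mathcal F$ and $U=c_0$, and let $s_n=e_1+\dots+e_n$. Put $f_n(t,\lambda s_n)=\lambda r_n(t)$ for $|\lambda|\le1$, $f_n=+\infty$ elsewhere, and $f_\infty=\delta_{\{0\}}$.

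If $\lambda_ns_n$ converges weakly in $c_0$, then $\lambda_n\to0$. The four conditions therefore hold with $\mathbf a_n=0$. Yet $-r_ns_n\rightharpoonup0$ in $L^p(c_0)$, because $\langle\mathbf v,s_n\rangle$ converges in $L^1$ for each $\mathbf v\in L^q(\ell^1)$. Since $F_n(-r_ns_n)=-1<F_\infty(0)$, Mosco convergence fails.
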